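# On the Number of Continuous 0–1 Knapsack Cuts Needed to Solve Capacitated Lot-Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many known valid inequalities for the single item capacitated lot-sizing problem come from continuous 0–1 knapsack relaxations. We ask how many such cuts are needed to solve the problem in its standard variables, when each cut may be used to build further relaxations. We show that there are instances with $T$ periods and nearly equal, but exponentially large, capacities on which every branch-and-cut tree that improves the LP bound at all has more than $2^{T^{1/3}/\log^2T}$ nodes, a cut being counted as a node. The bound is unconditional. It allows all continuous knapsack cuts of any rank, all cuts implied by up to $T^{1/3}/\log^2T$ aggregated rows, and branching on arbitrary pairs of linear inequalities. In the other direction, if all data are integers of absolute value at most $N$, then $(TN)^{O(\log T)}$ cuts prove optimality without branching, and each of them is the facet of a two-dimensional continuous knapsack set.

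**Keywords:** Capacitated lot-sizing, continuous 0–1 knapsack problem, branch-and-cut, cutting plane proofs

## 1 Introduction

The single item capacitated lot-sizing problem (CLSP) asks for a cheapest way to meet known demands over $T$ periods when production is limited and requires a set-up. Its standard formulation is

$$\min\ f=\sum_{j=1}^T(p_jx_j+h_js_j+q_jy_j) \tag{1}$$

subject to

$$x_j+s_{j-1}-s_j=d_j,\quad j=1,\dots,T, \tag{2}$$

$$0\le x_j\le c_jy_j,\quad j=1,\dots,T, \tag{3}$$

$$s_j\ge0,\quad j=1,\dots,T, \tag{4}$$

$$y_j\in\{0,1\},\quad j=1,\dots,T. \tag{5}$$

Here $x_j$, $s_j$ and $y_j$ are the production, closing stock and set-up variables of period $j$, and $s_0=0$. The demands and capacities are integers with $0<d_j\le c_j$, so the problem is feasible. We put $d_{jl}=d_j+\dots+d_l$ and $z=(x,y,s)\in\mathbb R^{3T}$. The feasible set is $X$, and $P$ is its LP relaxation. Logarithms are to base 2.

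CLSP is NP-hard and can be solved by pseudo-polynomial dynamic programming (Florian, Lenstra, and Rinnooy Kan [1980]; Bitran and Yanasse [1982]). It usually appears inside larger models, however, and so much effort has gone into solving it with cutting planes. Barany, Van Roy, and Wolsey [1984] found the convex hull in the uncapacitated case. For general capacities, classes of inequalities were given by Pochet [1988], Loparic, Marchand, and Wolsey [2003], and Atamtürk and Muñoz [2004].

Miller, Nemhauser, and Savelsbergh [2000] showed that most of the classes known to them can be derived, and strengthened, from one source: the continuous 0–1 knapsack problem (CKP) of Marchand and Wolsey [1999]. Their work suggests a general method. One combines known inequalities into a CKP, adds a cut for it, and repeats. This paper asks how many steps that method needs to solve CLSP, under the best possible choice of relaxations and cuts.

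NP-hardness does not answer the question, even conditionally. Checking the validity of a CKP cut is itself coNP-hard, and one such cut solves any knapsack instance.

Known lower bounds do not answer it either. Dey and Shah [2022] proved that lot-sizing can need exponential branch-and-bound trees with general split disjunctions. They allow no cuts, and their instances are uncapacitated, so polynomially many cuts solve them. Pudlák [1997], Dash [2005, 2010], Filmus, Hrubeš, and Lauria [2016], and Gläser and Pfetsch [2023] proved bounds of the form $2^{n^{\Omega(1)}}$ for various cutting and branching schemes. These concern 0–1 programs built from cliques and colorings or from random formulas. We know of no published lower bound for CLSP that allows cuts of unrestricted rank.

In Section 2, we define CKP cuts, the larger class of $k$-row cuts, and branch-and-cut proofs.

In Section 3, we prove the main result. There are instances, with capacities as close to each other in ratio as we please, on which no branch-and-cut tree with at most $2^{T^{1/3}/\log^2T}$ nodes improves the LP bound. This holds for the standard variables, for $k$-row cuts with $k\le T^{1/3}/\log^2T$, and for general branching. The new step is an embedding of systems of equations and covering constraints into CLSP under which all the equations become invisible to the proof. We combine it with methods from proof complexity, which are credited where they are used.

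Then, in Section 4, we show that large numbers are necessary for such a bound. With integer data of absolute value at most $N$, the two-dimensional CKP facet from which Miller, Nemhauser, and Savelsbergh start their lifting proves optimality in $(TN)^{O(\log T)}$ steps. Neither lifting nor branching is needed.

Finally, in Section 5, we discuss the scope of the results and two special cases.

## 2 Cuts and Proofs for CLSP

Throughout, $Q\subseteq P$ is a polytope, the current relaxation. We write inequalities as $g\ge0$, where $g$ is an affine function of $z$.

### 2.1 Continuous Knapsack Cuts

Let $\sigma$ be an affine function of $z$, and suppose that $\sigma\ge0$ and $\sum_ja_jy_j\le b+\sigma$ are valid for $Q$. Take any valid inequality for

$$\Big\{(y,\sigma)\in\{0,1\}^T\times\mathbb R_+:\ \sum_ja_jy_j\le b+\sigma\Big\}$$

and substitute for $\sigma$. We call the result a *CKP cut* for $Q$. An inequality is *derived by $\ell$ cuts* if it is valid for the polytope obtained by adding $\ell$ cuts one after another.

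We call $g\ge0$ a *simple cut* for $Q$ if, for some $j$, it is valid for both $Q\cap\{y_j=0\}$ and $Q\cap\{y_j=1\}$. These are the lift-and-project cuts of Balas, Ceria, and Cornuéjols [1993]. The next two facts are standard.

**Proposition 1** *Every simple cut is the nontrivial facet of a CKP relaxation with one binary variable.*

**Proof:** For large $\Theta>0$, both $g+\Theta y_j\ge0$ and $g+\Theta(1-y_j)\ge0$ hold at all vertices of $Q$. With $\sigma=g+\Theta y_j$, they read $\sigma\ge0$ and $2\Theta y_j\le\Theta+\sigma$. The nontrivial facet of this CKP is $\Theta y_j\le\sigma$, which is $g\ge0$. □

**Proposition 2** *Let $i\le l$, $S\subseteq\{i,\dots,l\}$ and $\bar c_{jl}=\min\{c_j,d_{jl}\}$. The inequality*

$$s_{i-1}+\sum_{j\in S}\bar c_{jl}y_j+\sum_{j\in\{i,\dots,l\}\setminus S}x_j\ge d_{il} \tag{6}$$

*is derived from $P$ by at most $T$ simple cuts.*

**Proof:** Let $\sigma_j$ be the slack of (6) for the interval $\{j,\dots,l\}$ and the part of $S$ in it, and let $\sigma_{l+1}=s_l$. Suppose that $\sigma_{j+1}\ge0$ has been derived. If $j\notin S$, then $\sigma_j=\sigma_{j+1}$ on $P$. Otherwise $\sigma_j=\sigma_{j+1}+\bar c_{jl}y_j-x_j$, which is nonnegative if $y_j=0$ or $\bar c_{jl}=c_j$. If $y_j=1$ and $\bar c_{jl}=d_{jl}$, then $\sigma_j\ge s_{j-1}\ge0$. So $\sigma_j\ge0$ is a simple cut. □

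The CKP relaxation used by Miller, Nemhauser, and Savelsbergh is (6) with $S=\{i,\dots,l\}$. Every inequality obtained from it, with any lifting order, is therefore derived by at most $T+1$ CKP cuts.

### 2.2 Cuts from Several Rows, and Branching

Our lower bound holds for much stronger rules. Let $X_0$ be the set of all *integer* points $z$ that satisfy (2), (3) and (5). Thus we drop (4), and we grant the integrality of $x$ and $s$, which holds at the vertices of $\operatorname{conv}(X)$.

An inequality $g\ge0$ is a *$k$-row cut* for $Q$ if there are valid inequalities $g_1\ge0,\dots,g_k\ge0$ for $Q$ such that

$$z\in X_0,\quad g_1(z)\ge0,\ \dots,\ g_k(z)\ge0\quad\Longrightarrow\quad g(z)\ge0.$$

The $g_i$ may be arbitrary aggregations of constraints and earlier cuts. There is no limit on the coefficients, or on the effort needed to verify the implication.

CKP cuts are 2-row cuts. By LP duality, a cut from a valid disjunction of $k$ polyhedra is a $k$-row cut, so split and Gomory mixed integer cuts are 2-row cuts. The variable upper bounds (3) are part of $X_0$, so flow cover inequalities can use them at no charge.

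A *branching* is a pair of affine functions $g_1,g_2$ with $\max\{g_1,g_2\}\ge0$ on $X_0$. It may involve the continuous variables.

A *$k$-row proof that the optimal value exceeds $\theta$* is a rooted tree of polytopes with the following properties.

- The root is $P\cap\{f\le\theta\}$.
- An internal node $Q$ either has one child $Q\cap\{g\ge0\}$, given by a $k$-row cut for $Q$, or has two children $Q\cap\{g_1\ge0\}$ and $Q\cap\{g_2\ge0\}$, given by a branching.
- Every leaf is empty.

An ordinary branch-and-cut tree with these rules, whose leaves all have LP value above $\theta$, becomes such a proof when intersected with $\{f\le\theta\}$. Our definition also lets the cuts use the row $f\le\theta$.

## 3 Instances That Need Many Cuts

Let $\kappa(T)=T^{1/3}/\log^2T$.

**Theorem 3** *For every $\eta\in(0,1]$ there are instances of CLSP, with $T$ arbitrarily large, such that*

*(i) $\max_jc_j\le(1+\eta)\min_jc_j$, the costs are $p_j=h_j=0$ and $q_j=c_j$, and each number has $O(T\log T+\log(1/\eta))$ bits;*

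*(ii) the LP value is $d_{1T}$, and the optimal value is larger;*

*(iii) for every $k\le\kappa(T)$, every $k$-row proof that the optimal value exceeds $d_{1T}$ has more than $2^{\kappa(T)}$ nodes.*

**Corollary 4** *For these instances and $k\le\kappa(T)$, every finite linear description of $\operatorname{conv}(X)$ contains an inequality that cannot be derived from $P$ by $(2^{\kappa(T)}-1)/(3T)$ or fewer $k$-row cuts.*

**Proof:** The valid inequality $f\ge d_{1T}+1$ is implied by at most $3T$ inequalities of the description. Concatenating their derivations gives a proof as in (iii), with one more node than it has cuts. □

The rest of this section proves Theorem 3.

### 3.1 Embedding a 0–1 System in CLSP

A *covering system* consists of integer equations $H\xi=b$ in variables $\xi\in\{0,1\}^\nu$, together with disjoint nonempty *groups* $G_1,\dots,G_m\subseteq\{1,\dots,\nu\}$. A *solution* is a 0–1 vector with $H\xi=b$. It *misses* $G_e$ if it is zero on $G_e$. We call the system *unsatisfiable* if it has solutions and each of them misses some group.

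We will encode all the equations in the total demand, and each group in the stock constraints of a range of periods.

**Proposition 5** *Given an unsatisfiable covering system and $\eta\in(0,1]$, there is an instance of CLSP with $T=4\nu+1$, $p=h=0$, $q=c$ and $\max_jc_j\le(1+\eta)\min_jc_j$, and there is an affine map $\xi\mapsto z(\xi)$, such that*

*(a) the optimal value exceeds $d_{1T}$;*

*(b) for every solution $\xi$, we have $z(\xi)\in X_0$ and $f(z(\xi))=d_{1T}$;*

*(c) for each period $t$ there is one group that is missed by every solution $\xi$ for which $z(\xi)$ has $s_t<0$.*

**Proof:** Number the variables so that $G_1,\dots,G_m$ are consecutive intervals starting at 1. Let $W_0=0$ and $W_e=(\nu+1)^e$ for $e\ge1$. For $i\le\nu$, put $\omega_i=\omega_{\nu+i}=W_e$ if $i\in G_e$, and $\omega_i=\omega_{\nu+i}=0$ if $i$ is in no group.

*Set-ups.* Define $y(\xi)$ by $y_1=1$ and

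$$y_{2i+1}=\xi_i,\qquad y_{2(\nu+i)+1}=1-\xi_i\qquad(1\le i\le\nu),$$

$$y_{2i}=1-y_{2i+1}\qquad(1\le i\le2\nu).$$

Call $y$ *consistent* if $y=y(\xi)$ for a solution $\xi$. The consistent vectors are the 0–1 solutions of a system of integer equations $\rho_0(y)=\dots=\rho_r(y)=0$. We include, as the last of them, the redundant equation $\sum_jy_j-(2\nu+1)=0$.

We aggregate these equations in the classical way (see Bradley [1971]). Let $\Theta$ be an integer that exceeds, for each equation, the sum of the absolute values of its coefficients and its constant term. Write

$$\sum_{i=0}^r\Theta^i\rho_i(y)=u\cdot y-u_0.$$

Each $u_j$ with $j\ge1$ is $\Theta^r$ plus a number of absolute value at most $\Theta^r-1$, so $u_j\ge1$. For a 0–1 vector $y$ we have $|\rho_i(y)|<\Theta$. Hence $u\cdot y=u_0$ holds exactly when $y$ is consistent: otherwise the first nonzero $\rho_i(y)$ would be divisible by $\Theta$. Put $U=1+\sum_{j=1}^Tu_j$. Then $0\le u\cdot y<U$ for all 0–1 vectors $y$, and in particular $0\le u_0<U$.

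*Capacities.* Let $K=\lceil(W_m+1)/\eta\rceil$, and set

$$c_1=UK+u_1,\qquad c_{2i}=UK+u_{2i},\qquad c_{2i+1}=U(K+\omega_i)+u_{2i+1}.$$

All capacities lie between $UK$ and $U(K+W_m+1)\le(1+\eta)UK$. Define

$$C_t(y)=\sum_{j\le t}c_jy_j,\qquad D=U\Big((2\nu+1)K+\sum_{i\le\nu}\omega_i\Big)+u_0.$$

For 0–1 vectors $y$,

$$C_T(y)=D\iff y\text{ is consistent}. \tag{7}$$

Indeed, a consistent $y$ gives $C_T(y)=D$ by direct summation. Conversely, $C_T(y)=D$ gives $u\cdot y\equiv u_0\pmod U$, and so $u\cdot y=u_0$.

For consistent $y$ and $0\le i\le2\nu$, we also have

$$C_{2i+1}(y)=U\Big((i+1)K+\sum_{l\le i}\omega_ly_{2l+1}\Big)+\zeta\quad\text{with }1\le\zeta<U. \tag{8}$$

*Demands.* Let $e_i$ be the largest $e$ with $G_e\subseteq\{1,\dots,i\}$, and let $e_i=0$ if there is none. Put $D'_0=0$ and

$$D'_{2i+1}=U\big((i+1)K+W_{e_i}\big)\quad(0\le i\le2\nu),\qquad D'_{2i}=D'_{2i-1}+1\quad(1\le i\le2\nu).$$

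Since $0\le W_{e_i}-W_{e_{i-1}}\le\omega_i$, we have $0<D'_t-D'_{t-1}\le c_t$. Define

$$D''_t=D-\sum_{j>t}c_j,\qquad D_t=\max\{D'_t,D''_t\},\qquad d_t=D_t-D_{t-1}.$$

Both $D'$ and $D''$ have increments in $(0,c_t]$, so $0<d_t\le c_t$. Also $D''_0\le0$ and $D'_T\le D$. Hence $D_0=0$, $d_{1t}=D_t$ and $d_{1T}=D$.

*Verification.* Every feasible point has $f=C_T(y)\ge\sum_jx_j\ge D$. Suppose that equality holds. By (7), $y=y(\xi)$ for a solution $\xi$, and $\xi$ misses some $G_e$. Let $i$ be the last element of $G_e$. Then

$$\sum_{l\le i}\omega_ly_{2l+1}\le\nu W_{e-1}\le W_e-1.$$

By (8), $C_{2i+1}(y)<D'_{2i+1}\le D_{2i+1}$, so the demand up to period $2i+1$ cannot be met. This proves (a).

Let $z(\xi)$ have $y=y(\xi)$, $x_j=c_jy_j$ and $s_t=C_t(y)-D_t$. This map is affine, and (b) follows from (7).

For (c), write $t=2i+1$ or $t=2i+2$, and let $y=y(\xi)$ for a solution $\xi$. By (7), $C_t(y)\ge D''_t$. If $e_i=0$, or if $\xi$ does not miss $G_{e_i}$, then (8) gives $C_t(y)\ge D'_{2i+1}+1\ge D'_t$. So $s_t<0$ is possible only if $e_i\ge1$ and $\xi$ misses $G_{e_i}$. □

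### 3.2 A Hard Covering System

We use a random system, in the spirit of the random formulas studied by Fleming, Pankratov, Pitassi, and Robere [2017] and Hrubeš and Pudlák [2017]. Dense equations cost no extra periods in Proposition 5, so we can use linear forms over a finite field.

Let $w$ be a large integer, and let $\pi$ be a prime with $4w\le\pi\le8w$. Put

$$n=5w,\qquad E=\mathbb F_\pi^{\,n},\qquad m=\lfloor2n\pi^2\ln\pi\rfloor+1.$$

**Lemma 6** *There are vectors $v_1,\dots,v_m\in E$, any $w$ of them linearly independent, and scalars $a_e,a'_e\in\mathbb F_\pi$, such that the sets*

$$A_e=\{\alpha\in E:v_e\cdot\alpha+a_e=0\},\qquad B_e=\{\beta\in E:v_e\cdot\beta+a'_e=0\}$$

*satisfy $\bigcup_e(A_e\times B_e)=E\times E$.*

**Proof:** For large $w$ we have $m\le\pi^4$. Choose the vectors one at a time, avoiding all linear combinations of at most $w-1$ earlier ones. There are at most $(m\pi)^{w-1}<\pi^n$ vectors to avoid.

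Then choose the scalars independently and uniformly. A fixed pair $(\alpha,\beta)$ is uncovered with probability $(1-\pi^{-2})^m<\pi^{-2n}$. There are $\pi^{2n}$ pairs, so some choice covers them all. □

By linear independence, for $F\subseteq\{1,\dots,m\}$ with $1\le|F|\le w$,

$$\Big|\bigcap_{e\in F}A_e\Big|=\Big|\bigcap_{e\in F}B_e\Big|=\pi^{-|F|}|E|\le(4w)^{-|F|}|E|. \tag{9}$$

Identify $\mathbb F_\pi$ with $\{0,\dots,\pi-1\}$. For $e=1,\dots,m$, consider the following equations over the nonnegative integers:

$$\begin{aligned}v_e\cdot\alpha+a_e&=\pi\mu_e+r_e,&\qquad r_e+\bar r_e&=\pi-1,\\ v_e\cdot\beta+a'_e&=\pi\mu'_e+r'_e,& r'_e+\bar r'_e&=\pi-1.\end{aligned} \tag{10}$$

There are $2n+6m$ unknowns, counting the coordinates of $\alpha$ and $\beta$. Write each of them in binary with $\lceil\log(n\pi+1)\rceil$ bits. Let $\xi$ be the vector of all these bits, and let $G_e$ consist of the bits of $r_e$ and $r'_e$.

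A solution misses $G_e$ exactly when its $(\alpha,\beta)$, reduced modulo $\pi$, lies in $A_e\times B_e$. Each pair in $E\times E$ extends to a unique solution $\xi(\alpha,\beta)$. Thus (10) is an unsatisfiable covering system.

Apply Proposition 5 to it, and write $z(\alpha,\beta)=z(\xi(\alpha,\beta))$. The instance has

$$w\le T=O(w^3\log^2w). \tag{11}$$

There are $O(T)$ equations to aggregate, and $\Theta$ can be taken polynomial in $T$. So $\log U$ and $\log W_m$ are $O(T\log T)$, and part (i) of Theorem 3 holds.

### 3.3 Derivations with Triangles

A *triangle* is a set of the form $\{(\alpha,\beta)\in E\times E:\phi(\alpha)<\psi(\beta)\}$, where $\phi$ and $\psi$ are real functions. Since $E$ is finite, the complement $\Delta^c$ of a triangle $\Delta$ is a triangle. For an affine function $g$, let

$$\Delta(g)=\{(\alpha,\beta):g(z(\alpha,\beta))<0\}.$$

Every bit of $\xi(\alpha,\beta)$ depends on $\alpha$ alone or on $\beta$ alone, and $z(\cdot)$ is affine. Hence $\Delta(g)$ is a triangle.

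Let $\mathcal H$ be a family of triangles and let $\Omega\subseteq E\times E$. An *$\Omega$-derivation from $\mathcal H$* is a sequence of triangles, called *lines*, in which each line $\Delta$ satisfies

$$\Delta\cap\Omega\subseteq\Delta'\cup\Delta''.$$

Here each of $\Delta'$ and $\Delta''$ is empty, a member of $\mathcal H$, or an earlier line. The sequence is a derivation *of* its last line. It is an *$\Omega$-refutation* if that line is $E\times E$. We omit $\Omega$ when $\Omega=E\times E$.

Refutations are the real protocols of Hrubeš and Pudlák [2018], called triangle-dags by Garg, Göös, Kamath, and Sokolov [2018]. The next two lemmas adapt the fan-in reduction of Hrubeš and Pudlák [2018] and the binary search of Gläser and Pfetsch [2023]. Put

$$L=\lceil\log(2|E|)\rceil=O(w\log w),\qquad\lambda=3L+1.$$

**Lemma 7** *Let $J$ be a triangle. If there is an $(\Omega\cap J)$-refutation from $\mathcal H\cup\{J^c\}$ with $\ell$ lines, then there is an $\Omega$-derivation of $J$ from $\mathcal H$ with at most $3L\ell$ lines.*

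**Proof:** Let $J=\{\phi<\psi\}$. Replacing values by their ranks, we may assume that $\phi$ and $\psi$ take values in $\{0,\dots,2^L-1\}$. Let

$$J_i=\big\{(\alpha,\beta):\lfloor\phi(\alpha)/2^i\rfloor<\lfloor\psi(\beta)/2^i\rfloor\big\}.$$

Then $\emptyset=J_L\subseteq\dots\subseteq J_0=J$. It suffices to derive $J_i$ from $\mathcal H\cup\{J_{i+1}\}$ in $3\ell$ lines.

For a triangle $\Delta$, put $\Delta^*=J_{i+1}\cup(\Delta\cap J_i)$. This is again a triangle. To see this, write $\Delta=\{\phi'<\psi'\}$ with values in $(0,1)$, and define

$$\phi^*(\alpha)=2\lfloor\phi(\alpha)/2^{i+1}\rfloor+\begin{cases}\phi'(\alpha)&\text{if }\lfloor\phi(\alpha)/2^i\rfloor\text{ is even},\\1&\text{otherwise},\end{cases}$$

$$\psi^*(\beta)=2\lfloor\psi(\beta)/2^{i+1}\rfloor+\begin{cases}\psi'(\beta)&\text{if }\lfloor\psi(\beta)/2^i\rfloor\text{ is odd},\\0&\text{otherwise}.\end{cases}$$

If the first summands differ, then $\phi^*<\psi^*$ exactly on $J_{i+1}$. If they agree, then $\phi^*<\psi^*$ exactly on $\Delta\cap(J_i\setminus J_{i+1})$. So $\Delta^*=\{\phi^*<\psi^*\}$.

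Now replace each line $\Delta$ of the refutation by $\Delta^*$. Since $J_i\subseteq J$, the inclusion $\Delta\cap\Omega\cap J\subseteq\Delta'\cup\Delta''$ implies

$$\Delta^*\cap\Omega\subseteq(\Delta')^*\cup(\Delta'')^*.$$

If a premise $\Delta'$ is empty or equals $J^c$, then $(\Delta')^*=J_{i+1}$. If $\Delta'\in\mathcal H$, then $(\Delta')^*\subseteq J_{i+1}\cup\Delta'$, and we insert $(\Delta')^*$ as an extra line. Each old line thus gives at most three new ones. The last is $(E\times E)^*=J_i$. □

**Lemma 8** *If triangles satisfy $\Delta\subseteq\Delta_1\cup\dots\cup\Delta_k$, then there is a derivation of $\Delta$ from $\{\Delta_1,\dots,\Delta_k\}$ with at most $\lambda^{k+1}$ lines.*

**Proof:** We first show that every set $\Omega\subseteq\Delta_1\cup\dots\cup\Delta_k$ has an $\Omega$-refutation from these triangles with at most $\lambda^k$ lines. For $k=0$, the set $\Omega$ is empty and one line suffices.

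For $k\ge1$, apply induction to $\Omega\cap\Delta_k^c$. Lemma 7 then gives an $\Omega$-derivation of $\Delta_k^c$ with at most $3L\lambda^{k-1}$ lines. One more line gives $E\times E=\Delta_k^c\cup\Delta_k$.

Finally, take $\Omega=\Delta$, and apply Lemma 7 with $J=\Delta$ to the resulting refutation. □

The following lemma uses the bottleneck counting method of Haken and Cook [1999], in the form developed by Sokolov [2024] and Beame and Whitmeyer [2025]. Its proof is in the appendix.

**Lemma 9** *If each member of $\mathcal H$ is contained in some $A_e\times B_e$, then every refutation from $\mathcal H$ has at least $2^{w-1}$ lines.*

### 3.4 Proof of Theorem 3

Consider a $k$-row proof that the optimal value exceeds $d_{1T}$. For a node $Q$, let $\mathcal H_Q$ consist of the triangles $\Delta(g)$ of the inequalities that define $Q$, an equation being written as two inequalities.

*Linear consequences.* Let $g\ge0$ be valid for $Q$. By Farkas' lemma and Carathéodory's theorem, there is a nonnegative combination $g'$ of at most $3T+1$ defining inequalities such that either $g-g'$ is a nonnegative constant or $g'$ is a negative constant. In both cases $\Delta(g)\subseteq\Delta(g')$. We always have $\Delta(g_1+g_2)\subseteq\Delta(g_1)\cup\Delta(g_2)$. The partial sums of the combination therefore give a derivation of $\Delta(g)$ from $\mathcal H_Q$ with at most $3T+2$ lines.

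*Cuts.* Let $g\ge0$ be a $k$-row cut for $Q$, with rows $g_1,\dots,g_k$. All the points $z(\alpha,\beta)$ lie in $X_0$, so $\Delta(g)\subseteq\bigcup_i\Delta(g_i)$. By Lemma 8 and the previous paragraph, $\Delta(g)$ has a derivation from $\mathcal H_Q$ with at most

$$\ell_0=k(3T+2)+\lambda^{k+1}$$

lines.

*The tree.* Let $\chi=1+\log\lambda$. We claim that if the subtree rooted at $Q$ has $S$ nodes, then there is a refutation from $\mathcal H_Q$ with at most $\ell_0S^\chi$ lines.

At a leaf, $-1\ge0$ is valid and $\Delta(-1)=E\times E$. At a node with a cut, induction gives at most $\ell_0+\ell_0(S-1)^\chi\le\ell_0S^\chi$ lines.

At a branching $g_1,g_2$, we repeat only the smaller subtree, as in Fleming et al. [2021] and Gläser and Pfetsch [2023]. Let the subtrees have $S_1\le S_2$ nodes, and let $J=\Delta(g_1)^c$. The first child has a refutation from $\mathcal H_Q\cup\{J^c\}$, which is in particular a $J$-refutation. By Lemma 7, we can derive $J$ from $\mathcal H_Q$ in $3L\ell_0S_1^\chi$ lines.

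By the definition of a branching, $\Delta(g_2)\subseteq J$. So one more line gives $\Delta(g_2)$, and we can append the refutation for the second child. Since $\lambda=2^{\chi-1}$ and $2S_1\le S$, the number of lines is at most

$$\lambda\ell_0S_1^\chi+\ell_0S_2^\chi=\ell_0\big(S_1(2S_1)^{\chi-1}+S_2^\chi\big)\le\ell_0(S_1+S_2)S^{\chi-1}\le\ell_0S^\chi.$$

This proves the claim.

*The root.* By Proposition 5(b), the points $z(\alpha,\beta)$ satisfy (2), (3), the bounds on $y$, and $f\le d_{1T}$. These inequalities have empty triangles. By Proposition 5(c), the triangle of each inequality $s_t\ge0$ lies in a single set $A_e\times B_e$. If the proof has $S$ nodes, Lemma 9 now gives

$$w-1\le\log\ell_0+\chi\log S. \tag{12}$$

By (11), $\kappa(T)=O(w/\log^{4/3}w)$. Also $\chi=O(\log w)$ and $\log\ell_0=O(k\log w)$. If $k\le\kappa(T)$ and $S\le2^{\kappa(T)}$, then the right-hand side of (12) is $O(w/\log^{1/3}w)$. This is impossible for large $w$, and (iii) follows.

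Finally, the optimal value exceeds $d_{1T}$ by Proposition 5(a). The LP value is at least $d_{1T}$, because $f\ge\sum_jx_j\ge d_{1T}$ on $P$. It is not larger, because the root alone would then be a proof. This gives (ii). □

## 4 Solving CLSP with Two-Dimensional CKP Inequalities

We now show that the weakest cuts of Section 2 suffice when the data are small. We assume $T\ge2$.

**Theorem 10** *Let the demands and capacities be integers not exceeding $N$, let the costs be real numbers of absolute value at most 1, and let $f^*$ be the optimal value. For every $\varepsilon\in(0,1)$, the inequality $f\ge f^*-\varepsilon$ is derived from $P$ by $(TN/\varepsilon)^{O(\log T)}$ simple cuts.*

The costs may have either sign, so the theorem applies to every valid inequality for $X$ after scaling.

**Corollary 11** *If all data are integers of absolute value at most $N$, then $(TN)^{O(\log T)}$ simple cuts raise the LP value to at least $f^*-\frac12$. Since $f^*$ is an integer, they prove optimality.*

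**Proof:** Divide the costs by $N$ and take $\varepsilon=1/(2N)$. □

We prove Theorem 10 by halving the horizon. Similar recursions give quasi-polynomial proofs for parity systems (Beame et al. [2018]; Dadush and Tiwari [2020]). There the argument splits into cases on integer quantities. Here the two halves are linked by a continuous stock, and every inequality must be globally valid. We first show how to carry out such a case analysis.

### 4.1 Case Analysis on a Stock Variable

Let $R=TN$, so that $0\le s_t\le R$ on $P$. Let $\delta$ be the reciprocal of a positive integer, to be fixed later, and put

$$\Gamma=\{0,\delta,2\delta,\dots,R\},\qquad\Lambda=(R/\delta)^2\,|\Gamma|.$$

**Lemma 12** *Fix $Q\subseteq P$, a period $t$, an affine function $g$, and $\mu>0$. Suppose that for every $\gamma\in\Gamma$, every polytope $Q'\subseteq Q$, and every affine function $\tau$ with $\tau\ge|s_t-\gamma|$ on $Q'$, the inequality $g+\mu\tau\ge0$ is derived from $Q'$ by at most $\ell$ simple cuts. Then $g+\mu\delta\ge0$ is derived from $Q$ by at most $\Lambda\ell$ simple cuts.*

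**Proof:** For $\gamma\in\Gamma$, define the affine function

$$\varphi_\gamma=\frac{2\gamma s_t-\gamma^2}{2\delta}.$$

These are tangents to a parabola, and they satisfy

$$\varphi_{\gamma\pm\delta}-\varphi_\gamma=\pm(s_t-\gamma)-\delta/2.$$

Suppose that an affine function $v$ satisfies $v\ge\varphi_\gamma$ for all $\gamma\in\Gamma$ on the current polytope. Then, on that polytope,

$$v-\varphi_\gamma+\delta/2\ge|s_t-\gamma|\qquad(\gamma\in\Gamma). \tag{13}$$

For $\gamma=0$ and $\gamma=R$ only one neighbor in $\Gamma$ is needed, because $0\le s_t\le R$.

Apply the hypothesis for each $\gamma$ in turn, taking the left-hand side of (13) as $\tau$. After at most $|\Gamma|\ell$ cuts we have

$$v+g/\mu+\delta/2\ge\varphi_\gamma\qquad(\gamma\in\Gamma).$$

So $v+g/\mu+\delta/2$ has the property that we assumed for $v$, and the step can be repeated.

Start with the constant $v=R^2/(2\delta)$, which is allowed because $2\gamma s_t-\gamma^2\le s_t^2\le R^2$. After $(R/\delta)^2$ steps, the inequality for $\gamma=0$ reads

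$$\frac{R^2}{2\delta}+\frac{R^2}{\delta^2}\Big(\frac g\mu+\frac\delta2\Big)\ge0.$$

This is $g+\mu\delta\ge0$. □

### 4.2 Proof of Theorem 10

Put $K=2T(N+R+1)$ and $M=2K+1$. For real $\alpha,\beta$, define

$$V_t(\alpha,\beta)=\min\big\{p_tx+h_t\beta+q_ty+K|\alpha+x-d_t-\beta|:\ y\in\{0,1\},\ 0\le x\le c_ty\big\}.$$

This is the cost of passing from stock $\alpha$ to stock $\beta$ in period $t$, with a penalty for violating the balance equation. It satisfies

$$|V_t(\alpha,\beta)-V_t(\alpha',\beta')|\le M\max\{|\alpha-\alpha'|,|\beta-\beta'|\}. \tag{14}$$

For $0\le a<b\le T$ and $\alpha,\beta\in\Gamma$, let $V_{ab}(\alpha,\beta)$ be the minimum of $\sum_{t=a+1}^bV_t(\gamma_{t-1},\gamma_t)$ over all sequences in $\Gamma$ with $\gamma_a=\alpha$ and $\gamma_b=\beta$. Let $f_{ab}$ be the part of $f$ that belongs to periods $a+1,\dots,b$.

We first check that

$$V_{0T}(0,\beta)\ge f^*\qquad(\beta\in\Gamma). \tag{15}$$

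Fix the set-ups, and minimize the penalized cost over all productions and all stocks in $[0,R]$. This is a network flow problem with integer supplies and bounds, so it has an integer optimal solution. If that solution satisfies every balance equation, its cost is at least $f^*$. Otherwise its penalty is at least $K$, and the rest of its cost is at least $-K/2$. Since $f^*\le K/2$, (15) follows.

**Lemma 13** *Let $r\ge0$ be an integer, $1\le b-a\le2^r$, $\alpha,\beta\in\Gamma$ and $Q\subseteq P$. Let $\sigma$ be an affine function with $\sigma\ge\max\{|s_a-\alpha|,|s_b-\beta|\}$ on $Q$. Then*

$$f_{ab}+M(b-a)(\sigma+r\delta)\ge V_{ab}(\alpha,\beta) \tag{16}$$

*is derived from $Q$ by at most $(2\Lambda)^r$ simple cuts.*

**Proof:** We use induction on $r$.

**Case 1:** $b=a+1$. At any point of $Q$ with $y_b\in\{0,1\}$, the balance equation and (14) give

$$f_{ab}\ge V_b(s_a,s_b)\ge V_b(\alpha,\beta)-M\sigma.$$

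So (16) is a simple cut.

**Case 2:** $b>a+1$. Choose $t$ strictly between $a$ and $b$ such that $t-a$ and $b-t$ are at most $2^{r-1}$. Let $\gamma\in\Gamma$, and let $\tau$ be affine with $\tau\ge|s_t-\gamma|$ on a polytope $Q'\subseteq Q$.

Both $\sigma$ and $\tau$ are nonnegative on $Q'$. We can therefore apply induction with $\sigma+\tau$, first to $(a,t,\alpha,\gamma)$ and then to $(t,b,\gamma,\beta)$. Adding the two resulting inequalities gives

$$f_{ab}+M(b-a)\big(\sigma+\tau+(r-1)\delta\big)\ge V_{at}(\alpha,\gamma)+V_{tb}(\gamma,\beta)\ge V_{ab}(\alpha,\beta).$$

This takes at most $2(2\Lambda)^{r-1}$ cuts. Now apply Lemma 12 with $\mu=M(b-a)$ and

$$g=f_{ab}+\mu\big(\sigma+(r-1)\delta\big)-V_{ab}(\alpha,\beta).$$

We obtain (16) with at most $(2\Lambda)^r$ cuts. □

To finish the proof of the theorem, let $r=\lceil\log T\rceil$. Let $\beta\in\Gamma$, and let $\tau$ be affine with $\tau\ge|s_T-\beta|$ on the current polytope. Since $s_0=0$, Lemma 13 and (15) give

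$$f+MT(\tau+r\delta)\ge f^*$$

with at most $(2\Lambda)^r$ cuts. One more application of Lemma 12, to $s_T$, gives

$$f\ge f^*-MT(r+1)\delta$$

with at most $\Lambda(2\Lambda)^r$ cuts. Take $1/\delta=\lceil MT(r+1)/\varepsilon\rceil$. Then $\Lambda=(TN/\varepsilon)^{O(1)}$, and Theorem 10 follows. □

## 5 Scope of the Results and Special Cases

### 5.1 General Case

By Corollary 4, no collection of families describes $\operatorname{conv}(X)$ for all instances if each member is derived by polynomially many CKP cuts. This remains true for families obtained from any fixed number of aggregated rows. Theorem 3 adds that better lifting, exact separation and general branching cannot together close the gap efficiently. Corollary 11 shows that a lower bound of this size needs superpolynomial data.

Theorem 3 is unaffected if the formulation also contains $s_T=0$ and the tightened bounds $x_j\le d_{jT}y_j$. The points $z(\alpha,\beta)$ have $s_T=0$, and hence $x_j\le d_{jT}-s_{j-1}$. So they violate a tightened bound only if $s_{j-1}<0$, and the argument at the root is unchanged.

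The theorem has three limits.

- It concerns the variables $(x,y,s)$, and not extended formulations.
- It concerns exact bounds, and makes no claim that the relative integrality gap is large.
- It does not allow cuts that use all the stock constraints at once.

The last restriction is necessary. The inequality $f\ge d_{1T}+1$ is valid for the 0–1 solutions of the nested constraints $\sum_{j\le t}c_jy_j\ge d_{1t}$, $t=1,\dots,T$. Nested systems of this kind are the dynamic knapsack sets of Loparic, Marchand, and Wolsey [2003]. One valid inequality for such a set can therefore replace $2^{\kappa(T)}-1$ CKP cuts.

### 5.2 Uncapacitated Case

Suppose that $c_j\ge d_{jT}$ for all $j$ and that $s_T=0$. The convex hull is then described by the $(l,S)$ inequalities and trivial constraints (Barany, Van Roy, and Wolsey [1984]). The $(l,S)$ inequalities have the form (6), and at most $3T$ of them are needed for a given objective. By Proposition 2, $O(T^2)$ simple cuts solve the problem exactly, for data of any size. Thus capacities are essential to Theorem 3, whereas the branching bound of Dey and Shah [2022] holds without them.

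### 5.3 Constant Capacity

Suppose that $c_j=c$ for all $j$ and that $p=h=0$, as in Theorem 3. A set-up vector is feasible exactly when it satisfies the $T$ rounding cuts

$$\sum_{j\le t}y_j\ge\lceil d_{1t}/c\rceil,\qquad t=1,\dots,T.$$

Their matrix is an interval matrix, so these cuts solve the problem. An arbitrarily small relative variation of the capacities can thus raise the size of a proof from $T+1$ nodes to more than $2^{\kappa(T)}$.

For constant capacity and general costs, Corollary 11 gives a quasi-polynomial bound when the data are polynomially bounded. We do not know whether polynomially many CKP cuts suffice in that case.

## Appendix

**Proof of Lemma 9:** Suppose that a refutation has fewer than $2^{w-1}$ lines. We maintain sets $A,B\subseteq E$, both initially equal to $E$.

For a triangle $\Delta$, the *width* of $\alpha\in A$ in $\Delta$ is the least number of sets $A_e\times B_e$ needed to cover $\Delta\cap(\{\alpha\}\times B)$. The width of $\beta\in B$ is defined in the same way from $\Delta\cap(A\times\{\beta\})$. Shrinking $A$ or $B$ does not increase any width. In a member of $\mathcal H$, all widths are at most $1<w$.

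We process the lines in order. At each line we delete from $A$ and from $B$, simultaneously, all elements whose width in that line is at least $w$. We claim that each set loses at most $2^{-w}|E|$ elements per line.

Consider a line $\Delta=\{\phi<\psi\}$ just before its deletions. All widths in its two premises are less than $w$, so all widths in $\Delta$ are less than $2w$.

We build a tree whose nodes are labeled by sets $F\subseteq\{1,\dots,m\}$, starting from $F=\emptyset$. A node is a leaf if $|F|=w$ or if $B\setminus\bigcup_{e\in F}B_e$ is empty. Otherwise, choose $\beta_F$ to maximize $\psi$ on $B\setminus\bigcup_{e\in F}B_e$, and fix a smallest cover of $\Delta\cap(A\times\{\beta_F\})$. Give the node a child $F\cup\{e\}$ for each $A_e\times B_e$ in this cover.

Each such $B_e$ contains $\beta_F$, so $e\notin F$. There are fewer than $2w$ children. Hence at most $(2w)^w$ nodes have $|F|=w$.

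Let $\alpha\in A$ have width at least $w$. Suppose that $F$ is a node with $|F|<w$ and that $\alpha\in A_e$ for all $e\in F$, as is true at the root. The sets $A_e\times B_e$ with $e\in F$ do not cover $\Delta\cap(\{\alpha\}\times B)$. So some $\beta\in B\setminus\bigcup_{e\in F}B_e$ satisfies

$$\phi(\alpha)<\psi(\beta)\le\psi(\beta_F).$$

Thus $(\alpha,\beta_F)\in\Delta$, and $\alpha\in A_e$ for some child $F\cup\{e\}$.

Continuing in this way, we find a node with $|F|=w$ and $\alpha\in\bigcap_{e\in F}A_e$. By (9), the number of such $\alpha$ is at most

$$(2w)^w(4w)^{-w}|E|=2^{-w}|E|.$$

The argument for $B$ is symmetric, with $\phi$ minimized in place of $\psi$ maximized. This proves the claim.

After the last line, both $A$ and $B$ therefore have more than $|E|/2$ elements. That line is $E\times E$, and each remaining $\alpha$ has width less than $w$ in it. So $B$ is covered by fewer than $w$ of the sets $B_e$. By (9), this gives $|B|<|E|/4$, a contradiction. □
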